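# Perfect Reward from Rejection-Sampling Fine-Tuning without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection-sampling fine-tuning repeatedly samples responses, keeps those that a verifier accepts, and refits the model to them. A model with limited context generally cannot represent the filtered distribution, and the infinite-sample iteration can then stall at an imperfect policy. We prove that the sampled iteration does not. The result holds for every verifier and every autoregressive model with one probability table per position, whatever information its contexts discard. With a sufficiently large fixed batch size $N$, training reaches a deterministic policy in $O(N^2)$ expected rounds. The probability that its reward ever falls $\eta$ below the initial reward is $O(\log N/(N\eta))$. When prompts have separate contexts, the final policy therefore solves, with high probability, every prompt that the initial policy could solve at all. For plain maximum-likelihood refitting, our sufficient batch size is exponential in a polynomial of the table size. A count cutoff makes it polynomial in the table size and nearly linear in the inverse initial success probability. The proof shows that the leading effects of correlated sampling errors on the reward are sums of squares.

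## 1 Introduction

STaR, RAFT, and ReST$^{EM}$ improve a language model by training it on its own filtered responses (Zelikman et al., 2022; Dong et al., 2023; Singh et al., 2024). With a binary verifier, the ideal step replaces the current policy by its conditional law given success. If the model can represent this law, one accurate fit gives almost perfect reward.

A verifier can check relations between tokens that the model never sees together. Conditioning on success then creates dependencies that refitting destroys. For example, let the verifier accept bit strings of even parity, and start from the uniform policy. The filtered distribution is uniform on every proper subset of positions, so the best short-window fit is again uniform. Exact training stays at reward $1/2$ forever, although the model contains a perfect policy.

We ask whether training with a fixed, finite batch size nevertheless reaches perfect reward. Livnat et al. (2014) raised a version of this question for product distributions. For models with dependencies between tokens, we know of no general answer.

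The difficulty is the length of the run. Sampling noise must move the policy away from stationary points, which can take almost $N$ rounds with batches of size $N$. A standard estimation bound allows the reward to fall by order $1/N$ in each round, times a factor that grows with the model. It therefore says nothing on the time scale needed for convergence. Moreover, all tables are estimated from the same responses, so their errors are correlated, and each is a ratio with a random denominator.

Our main result shows that these correlations **raise the expected reward** to leading order. The remaining errors can be charged to the loss of diversity in the tables. This gives a potential whose variance in a round is a small multiple of its expected increase.

**Contributions.** To our knowledge, we give the first guarantee of perfect reward for fixed-batch rejection-sampling fine-tuning with arbitrary context maps and an arbitrary verifier. Theorem 1 bounds the loss of reward over the whole run and the number of rounds. Corollary 2 derives perfect reward from positive initial success probability. Both cover plain maximum likelihood. We obtain a polynomial batch size only when rare table entries are removed by a count cutoff. Proposition 3 shows that sampling noise is needed and that neither of our structural conditions can be dropped.

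## 2 Related Work

**Reward-weighted refitting.** Dayan and Hinton (1997) identify reward-weighted refitting with expectation maximization (EM). For probability tables, monotonicity of the exact update goes back to Baum and Eagon (1967). Štrupl et al. (2022) prove global convergence with exact updates and unrestricted policies. Fort and Moulines (2003) prove that Monte Carlo EM with growing samples approaches stationary points. Stationarity is insufficient here, as parity shows.

**Guarantees from initial coverage.** Huang et al. (2025) analyze fine-tuning on best-of-$N$ responses when the model class contains their distribution. Huang et al. (2026) obtain coverage-based guarantees for softmax linear policies with reference resets. Bai et al. (2026) treat autoregressive linear logistic policies, assuming that every reward-tilted target is exactly representable. We use position-specific tables and make no assumption about representing the filtered distributions.

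**Finite populations and product models.** The closest result is that of Livnat et al. (2014). They alternate finite sampling with an exact selection step on product distributions over $T$ bits. They prove convergence to a satisfying assignment when its selective advantage is below $1/T$, and conjecture convergence when all unsatisfying assignments are discarded. Our process discards all rejected responses, allows dependent tokens, and performs selection on the sample itself. The last difference creates the correlations that we must control, and it means that neither process contains the other.

Our algorithm is also a multivariate estimation-of-distribution algorithm. Zhang and Mühlenbein (2004) prove convergence of such methods with infinite populations and exact factorizations. Costa et al. (2007) and Doerr and Zheng (2020) study absorption caused by sampling in product models. The latter note that dependencies have confined almost all of the theory to that case.

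Bounding sampling variance by expected progress is the strategy of Livnat et al. (2014, Lemma 7). Bai et al. (2026, Appendix F) bound both the bias and the second moment of a token-wise update by its progress term. We use both forms of comparison, with a different potential.

## 3 Setup and Population Update

A rollout $u=(x,a_1,\ldots,a_T)$ consists of a prompt $x\sim\mathcal D$ and $T$ tokens. At position $i$, the policy sees only a context $c_i(x,a_{<i})\in\mathcal C_i$. We assume the following.

**(A1) Finite model.** The prompt set, vocabulary, and context sets are finite. The context maps and the verifier $R(u)\in\{0,1\}$ are fixed and otherwise arbitrary.

**(A2) Position-specific tables.** The sets $\mathcal C_i$ are disjoint, and each context has its own next-token distribution.

Examples include product distributions, sliding windows, frozen finite-state encoders, and Bayesian networks with a fixed graph. The prompt may contain randomness that the contexts do not reveal. Thus the setting also covers noisy verifiers and time-dependent memoryless policies in partially observed environments.

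An *entry* is a pair $e=(c,a)$ of a context and a token, and $\theta_e$ is its conditional probability. Let $D\ge2$ be the number of entries. Write $e\in u$ or $c\in u$ when a rollout uses that entry or context. Then

$$
\pi_\theta(u)=\mathcal D(x)\prod_{e\in u}\theta_e,\qquad J(\theta)=\sum_u\pi_\theta(u)R(u).
$$

Let $\mu(u)=\pi_\theta(u)R(u)$ be the unnormalized law of accepted rollouts. Write $\mu_e$ and $\mu_c$ for its mass on rollouts using $e$ and $c$. With infinitely many samples, refitting replaces $\theta_e$ by

$$
\vartheta_e=\mu_e/\mu_c
$$

whenever $\mu_c>0$. In general, $\pi_\vartheta$ differs from the filtered law $\mu/J(\theta)$.

## 4 Algorithm

**Algorithm 1: Rejection-sampling fine-tuning with count cutoff $\lambda$**

*Input:* initial tables $\theta_0$, batch size $N$, and an integer $\lambda\ge1$.

For $k=0,1,\ldots$:

1. Draw $N$ independent rollouts from $\pi_{\theta_k}$.
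2. For each entry $e$, let $N_e$ count the accepted rollouts that use it.
3. At each context with some count at least $\lambda$, set $\theta_{k+1,e}\propto N_e\mathbf 1\{N_e\ge\lambda\}$.
4. At each other context, put all mass on its currently most probable token, with fixed tie-breaking.

For $\lambda=1$, the update is a maximum-likelihood fit to the accepted rollouts, and line 4 only specifies the tables that the data leave undetermined. For $\lambda>1$, it uses a count cutoff, as is common for $n$-gram models.

Supports can only shrink. Let $K$ be the first $k$ for which every context of $\theta_k$ has a single supported token. The policy does not change after round $K$.

## 5 Theoretical Guarantees

Expanding the new reward in the sampling errors of the tables gives a polynomial. **The coefficient of a product of two or three errors equals the corresponding moment of the linearized errors.** These terms therefore contribute sums of squares to the expected reward, for every verifier and every choice of contexts.

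Let $C_0$ and $C_1$ be sufficiently large absolute constants, and define

$$
L=C_0D^{10},\qquad
b=\begin{cases}2,&\lambda\ge2L,\\ e^{2L},&\lambda<2L,\end{cases}
\qquad A=C_1D^4\lambda b .
$$

**Theorem 1 (Reward is preserved until the policy becomes deterministic).** *Assume (A1) and (A2), and let $N\ge3$ satisfy $N\ge A\log N$. From any initial tables, Algorithm 1 satisfies $\mathbb EK\le2000N^2$. For every $\eta>0$,*

$$
\Pr\Big(\inf_{k\ge0}J(\theta_k)\le J(\theta_0)-\eta\Big)\le\frac{A\log N}{N\eta}.
$$

The probability bound covers all rounds at once. A deterministic policy either solves a prompt or fails it, so preserving any positive success probability is enough for perfect reward. Write $p_0(x)=\Pr_{\pi_{\theta_0}}(R=1\mid x)$.

**Corollary 2 (Perfect reward from initial coverage).** *Under the conditions of Theorem 1, suppose that no context is used by two different prompts. Let $\mathcal X_+=\{x:\mathcal D(x)p_0(x)>0\}$. The final policy solves every prompt in $\mathcal X_+$, except with probability at most*

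$$
\frac{A\log N}{N}\sum_{x\in\mathcal X_+}\frac1{\mathcal D(x)p_0(x)}.
$$

For plain maximum likelihood, the success probability thus tends to one as $N\to\infty$ on every such instance. With $\lambda=\lceil2L\rceil$ and one prompt, failure probability $\delta$ is achieved with

$$
N=\widetilde O\big(D^{14}/(\delta p_0)\big).
$$

We have not optimized the power of $D$. The dependence on $p_0$ is optimal for Algorithm 1 up to logarithms. With probability at least $1-Np_0$, the first batch has no accepted response, and line 4 can then select a wrong one.

**Proposition 3 (Limits of the guarantee).** *Fix $\lambda$ and let $N$ be sufficiently large for the instance in question.*

*(a) For every $T\ge3$, there is a one-prompt instance satisfying (A1) and (A2) on which the population update stays at reward $1/2$. With probability at least $1/2$, Algorithm 1 has reward at most $1/2+1/N$ for its first $\lfloor N^{1-2/T}/(64T)\rfloor$ rounds.*

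*(b) If two prompts share contexts, the final reward can be $1/2$ with probability tending to one.*

*(c) If positions share a table, the reward on one prompt can stay below $1/2$ for $e^{\Omega(N)}$ rounds with probability tending to one.*

*In each case the initial tables have full support and the model contains a policy of reward one.*

Appendix A bounds the loss in an arbitrary round. Appendix B analyzes rounds in which all relevant counts are large. Appendix C combines the two, and Appendix D proves Proposition 3.

## 6 Conclusion

Rejection-sampling fine-tuning can amplify a rare correct response to probability one even when the model cannot represent the filtered distributions. Sampling noise moves the policy away from stationary points, and its correlations favor reward. Two quantitative questions remain open. We do not know whether plain maximum likelihood admits a batch size polynomial in $D$. The worst-case number of rounds lies between $N^{1-o(1)}$ and $O(N^2)$.

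## Appendix A. Loss in an Arbitrary Round

**Notation.** In Appendices A and B we fix the current tables $\theta$ and take expectations over one batch. Write $\theta'$ for the next tables, $J=J(\theta)$, and $J'=J(\theta')$. Norms $\|\cdot\|_q$ refer to the randomness of the batch. The symbols $C$ and $O(\cdot)$ denote absolute constants that do not depend on $C_0$ or $C_1$.

A context is *active* if it has at least two supported tokens, and its supported entries are then called active. Other contexts never change. All sums and products over entries below range over active entries.

An active entry is *pruned* if $N_e<\lambda$ and *kept* otherwise. Let $P$ be the number pruned in the round. A pruned entry either gets probability zero or lies in a context that becomes deterministic. It is never active again, so at most $D$ entries are pruned in the whole run.

Write $n_e=N\mu_e$, $n_c=N\mu_c$, and $N_c=\sum_aN_{(c,a)}$. The counts $N_e$ and $N_c$ are binomial with means $n_e$ and $n_c$. We use the Chernoff bound that a binomial variable of mean $n$ is below $n/2$ with probability at most $e^{-n/8}$.

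**Lemma A.1 (One-round loss).** *For every $\theta$, $\ \mathbb E(J-J')_+\le CD^3\lambda/N$.*

*Proof.* Let $\Delta=\sum_{e\text{ pruned}}\mu_e$, and let $\tilde\mu$ be the restriction of $\mu$ to rollouts with no pruned entry. Its total mass is at least $J-\Delta$, and $|\tilde\mu_e-\mu_e|\le\Delta$. Since $y\ge1+\log y$,

$$
J'\ge\int\prod_{e\in u}\frac{\theta'_e}{\theta_e}\,d\tilde\mu
\ge J-\Delta+\sum_{e\text{ kept}}\tilde\mu_e\log\frac{\theta'_e}{\theta_e}.
$$

Fix an active context with $\tilde\mu_c>0$. Put $\hat\mu_e=N_e/N$, and let $\hat\mu_c$ be its sum over the kept entries at $c$. Then $\theta'_e=\hat\mu_e/\hat\mu_c$. The function $\sum_e\tilde\mu_e\log\theta_e$ is maximized at $\theta_e=\tilde\mu_e/\tilde\mu_c$. Summing over the kept entries at $c$ therefore gives

$$
\sum_e\tilde\mu_e\log\frac{\theta_e}{\theta'_e}
\le\sum_e\tilde\mu_e\log\frac{\tilde\mu_e}{\hat\mu_e}-\tilde\mu_c\log\frac{\tilde\mu_c}{\hat\mu_c}
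\le\sum_e\frac{(\tilde\mu_e-\hat\mu_e)^2}{\hat\mu_e}.
$$

The last step uses $y-z\le y\log(y/z)\le y(y/z-1)$. Since $\hat\mu_e\ge\lambda/N$ for kept entries,

$$
(J-J')_+\le\Delta+\frac{2DN\Delta^2}{\lambda}+\frac4N\sum_e\frac{(N_e-n_e)^2}{N_e+1}.
$$

The binomial bound $\mathbb E(N_e+1)^{-1}\le\min\{1,1/n_e\}$ yields

$$
\mathbb E\frac{(N_e-n_e)^2}{N_e+1}=(n_e+1)^2\,\mathbb E\frac1{N_e+1}-(n_e+1)\le2 .
$$

Also $n_e^2\Pr(N_e<\lambda)\le C\lambda^2$. This is immediate for $n_e\le2\lambda$ and follows from the Chernoff bound otherwise. Hence $\mathbb E\Delta^2\le CD^2\lambda^2/N^2$, which proves the lemma. ∎

## Appendix B. Progress in a Regular Round

Suppose that some entry is active, and let $m=\min_en_e\le N$. Call the round *regular* if $m\ge L$ and *irregular* otherwise. This appendix concerns regular rounds. In particular, $D/\sqrt m$ is as small an absolute constant as we need.

### B.1 Table errors and their moments

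For $e=(c,a)$, define the relative error and its normalized version by

$$
r_e=\frac{N_e}{N_c\vartheta_e}-1,\qquad Z_e=\sqrt{n_e}\,r_e,
$$

with $r_e=0$ if $N_c=0$. Given $N_c$, the count $N_e$ is binomial with parameter $\vartheta_e$. Thus

$$
\mathbb EZ_e=0,\qquad \sum_{e\text{ at }c}\vartheta_er_e=0. \tag{1}
$$

Define the centered score

$$
s_e(u)=R(u)\big(\mathbf 1\{e\in u\}-\vartheta_e\mathbf 1\{c\in u\}\big).
$$

Throughout, $U$ denotes a nonempty set of active entries at distinct positions. Put $Z_U=\prod_{e\in U}Z_e$, $\ n_U=\prod_{e\in U}n_e$, and

$$
\kappa_U=\frac N{\sqrt{n_U}}\,\mathbb E_{u\sim\pi_\theta}\prod_{e\in U}s_e(u),
\qquad h^2=\sum_{|U|=2}\kappa_U^2 .
$$

For singletons, $\kappa_U=0$. Since $|s_e|\le1$ and $\mathbb E|s_e|\le2\mu_e$,

$$
|\kappa_U|\le\frac{2\min_{e\in U}n_e}{\sqrt{n_U}}\le2m^{1-|U|/2}\qquad(|U|\ge2). \tag{2}
$$

**Lemma B.1 (Moments of the errors).** *If $|U|=j$, then $\|Z_U\|_{12}\le C^jj!$. Moreover, $\mathbb EZ_e^2=1-\vartheta_e+O(1/m)$, and*

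$$
\mathbb EZ_U=\begin{cases}
\kappa_U+O(1/m),&|U|=2,\\
\kappa_U+O(h/\sqrt m+1/m),&|U|=3,\\
O(h+1/\sqrt m),&|U|=4.
\end{cases}
$$

*Proof.* *Step 1: linearize the ratios.* Let

$$
S_e=\frac{N_e-\vartheta_eN_c}{\sqrt{n_e}},\qquad
\tilde S_c=\frac{N_c-n_c}{\sqrt{n_c}},\qquad
\varepsilon_e=\frac{\tilde S_c}{\sqrt{n_c}} .
$$

Then $S_e=Z_e(1+\varepsilon_e)$, including when $N_c=0$. Hence

$$
Z_e=S_e-\varepsilon_eS_e+\varepsilon_e^2Z_e. \tag{3}
$$

The variable $S_e$ is the sum of $s_e(u)/\sqrt{n_e}$ over the batch. Each $S_e$ and $\tilde S_c$ is thus a sum of independent centered terms, one per rollout, bounded by $m^{-1/2}$ and with total variance at most one. Bernstein's inequality bounds its $L^q$ norm by $Cq$ for all $q\ge1$. In particular, $\|\varepsilon_e\|_q\le Cq/\sqrt m$.

*Step 2: bound the norms.* If $N_c\ge n_c/2$, then $|Z_e|\le2|S_e|$. In every case $|Z_e|\le\sqrt{n_e}/\vartheta_e\le n_c$. Therefore

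$$
\|Z_e\|_q\le Cq+n_ce^{-n_c/(8q)}\le Cq .
$$

Hölder's inequality with $q=12j$, together with $j^j\le3^jj!$, gives the first claim.

*Step 3: compute the low moments.* For at most four factors, (3) and Hölder's inequality give

$$
\mathbb E\prod_eZ_e=\mathbb E\Big[\Big(1-\sum_e\varepsilon_e\Big)\prod_eS_e\Big]+O(1/m). \tag{4}
$$

Consider any of the sums in Step 1. By independence across rollouts, the product of three of them has mean $O(m^{-1/2})$. The mean of a product of four is the sum, over its three pairings, of the products of covariances, plus $O(1/m)$. Independence also gives

$$
\mathbb ES_e^2=1-\vartheta_e,\qquad \mathbb E\prod_{e\in U}S_e=\kappa_U\quad(|U|=2,3).
$$

For two factors, each term of (4) containing $\varepsilon_e$ is a third moment divided by $\sqrt{n_c}$, so it is $O(1/m)$. For $|U|=3$, each such term is a fourth moment divided by $\sqrt{n_c}$. Every pairing in it contains a covariance $\kappa_{U'}$ with $|U'|=2$, so the term is $O(h/\sqrt m+1/m)$. For $|U|=4$, the terms containing $\varepsilon_e$ are $O(m^{-1/2})$, and the remaining term is $O(h+1/m)$. ∎

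### B.2 The effect of the errors on reward

Let $W(u)=\prod_{e\in u}(1+r_e)\ge0$.

**Lemma B.2 (Sampling correlations favor reward).** *We have the identity*

$$
N\int(W-1)\,d\mu=\sum_{|U|\ge2}\kappa_UZ_U. \tag{5}
$$

*This variable has mean at least $h^2-CD^4h/m-CD^5m^{-3/2}$. Its $L^2$ norm is at most $CDh+CD^3m^{-1/2}$.*

*Proof.* For an accepted rollout, (1) shows that the factor of $W(u)$ at position $i$ is

$$
1+\sum_{e\text{ at position }i}r_es_e(u).
$$

Multiplying over positions and integrating proves (5).

There are at most $D^j/j!$ sets of size $j$. By (2) and Lemma B.1, their total contribution has $L^2$ norm at most $2m(CD/\sqrt m)^j$. These bounds decrease geometrically. Sets of size at least three therefore contribute at most $CD^3m^{-1/2}$, and sets of size at least five contribute at most $CD^5m^{-3/2}$. Since $\sum_{|U|=2}|\kappa_U|\le Dh$, the norm bound follows.

By Lemma B.1, the means for sizes two, three, and four are respectively at least

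$$
h^2-\frac{CDh}m,\qquad
\sum_{|U|=3}\kappa_U^2-\frac{CD^3}{\sqrt m}\Big(\frac h{\sqrt m}+\frac1m\Big),\qquad
-\frac{CD^4}m\Big(h+\frac1{\sqrt m}\Big).
$$

Add these bounds and the bound for larger sets, and drop the nonnegative sum over triples. ∎

We next include the movement of the population update. Put

$$
\ell_e=\log(\vartheta_e/\theta_e),\qquad \beta(u)=\sum_{e\in u}\ell_e,\qquad \psi(\ell)=\ell+e^{-\ell}-1 .
$$

Both $\theta_e$ and $\vartheta_e$ are at least $\mu_e\ge1/N$, so $|\ell_e|\le\log N$. At each active context, $\sum_e\mu_e\exp(-\ell_e)=\mu_c$. Hence

$$
G:=\int\beta\,d\mu=\sum_e\mu_e\psi(\ell_e)\ge0 .
$$

The elementary bound $\psi(\ell)\ge\frac13\min\{\ell^2,|\ell|\}$ gives

$$
|\ell|\,y\le\tfrac14\psi(\ell)+3y^2\quad(0\le y\le\tfrac1{12}),
\qquad \int\beta^2d\mu\le3DG\log N. \tag{6}
$$

We measure the progress of the round by

$$
\Gamma=G+\frac{h^2}N+\frac1{Nm}.
$$

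**Lemma B.3 (Reward increment).** *There is a random variable $X$ such that $J'-J\ge X-8D\lambda P\log N/N$ and*

$$
\mathbb EX\ge\frac34G+\frac{h^2}{2N}-\frac1{1000Nm},\qquad
\operatorname{Var}X\le\frac{CD^6\log N}N\,\Gamma .
$$

*Proof.* *Step 1: truncate the weight of each rollout.* Let $w(u)=\sum_{e\in u}n_e^{-1/2}$. Then $w\le D/\sqrt m$ and $w^2\le D\sum_{e\in u}1/n_e$. Consequently,

$$
\int w^j\,d\mu\le\Big(\frac D{\sqrt m}\Big)^{j-2}\frac{D^2}N\qquad(j\ge2). \tag{7}
$$

Expand $W(u)-1=\sum_{U\subseteq u}Z_U/\sqrt{n_U}$. The coefficients of the sets of size $j$ sum to at most $w^j/j!$. Lemma B.1 and (1) therefore give

$$
\|W(u)-1\|_{12}\le Cw,\qquad |\mathbb EW(u)-1|\le Cw^2(h+1/m)+Cw^3 .
$$

Set $\Lambda(u)=W(u)$ if $W(u)\le2$ and $N_e\ge n_e/2$ for every active $e\in u$. Otherwise set $\Lambda(u)=0$. By the Markov and Chernoff bounds, the second case has probability at most

$$
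Cw^{12}+\sum_{e\in u}\exp(-n_e/8)\le Cw^{12}.
$$

Hölder's inequality now gives

$$
\mathbb E|W(u)-\Lambda(u)|\le Cw^6,\qquad \|W(u)-\Lambda(u)\|_2\le Cw^3. \tag{8}
$$

It follows that $\|\Lambda(u)-1\|_2\le Cw\le1/12$ and

$$
\varphi(u):=|\mathbb E\Lambda(u)-1|\le Cw\,\frac D{\sqrt m}\Big(h+\frac D{\sqrt m}\Big). \tag{9}
$$

*Step 2: bound the new reward from below.* A kept entry satisfies $\theta'_e\ge N_e/N_c=\vartheta_e(1+r_e)$. For a rollout with $\mu(u)>0$ and no pruned entry,

$$
\pi_{\theta'}(u)/\pi_\theta(u)\ge\exp(\beta(u))\,W(u)\ge\Lambda(u)(1+\beta(u)).
$$

If $u$ uses a pruned entry $e$ and $\Lambda(u)>0$, then $n_e\le2N_e<2\lambda$. Such rollouts have total $\mu$-mass at most $2\lambda P/N$, and on them $\Lambda(1+\beta)\le4D\log N$. The claimed bound on $J'-J$ thus holds with

$$
X=\int\Lambda(1+\beta)\,d\mu-J=G+\int(\Lambda-1)\,d\mu+\int\beta(\Lambda-1)\,d\mu. \tag{10}
$$

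*Step 3: bound the mean.* Apply (6) to each entry of $u$ with $y=\varphi(u)$. Then (7) and (9) give

$$
\Big|\mathbb E\int\beta(\Lambda-1)\,d\mu\Big|
\le\frac G4+3D\int\varphi^2d\mu
\le\frac G4+\frac{CD^5h^2}{Nm}+\frac{CD^7}{Nm^2}.
$$

By (7) and (8), replacing $\Lambda$ by $W$ in $\int(\Lambda-1)\,d\mu$ changes its mean by at most $CD^6/(Nm^2)$. Apply Lemma B.2 and $CD^4h/m\le h^2/4+C^2D^8/m^2$ to obtain

$$
\mathbb EX\ge\frac34G+\Big(\frac34-\frac{CD^5}m\Big)\frac{h^2}N
-\frac C{Nm}\Big(\frac{D^5}{\sqrt m}+\frac{D^8}m\Big).
$$

Since $m\ge C_0D^{10}$, a sufficiently large $C_0$ gives the stated bound.

*Step 4: bound the variance.* Lemma B.2, (7), and (8) give

$$
\Big\|\int(\Lambda-1)\,d\mu\Big\|_2\le\frac{CDh}N+\frac{CD^3}{N\sqrt m}.
$$

The Minkowski and Cauchy–Schwarz inequalities, with (6) and (7), give

$$
\Big\|\int\beta(\Lambda-1)\,d\mu\Big\|_2^2\le C\Big(\int|\beta|w\,d\mu\Big)^2\le\frac{CD^3G\log N}N .
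$$

The term $G$ in (10) is deterministic, so the variance bound follows. ∎

### B.3 Loss of diversity

Lemma B.3 leaves a negative term of order $1/(Nm)$. We offset it using

$$
\Phi(\theta)=\sum_{e\text{ active}}\max\{0,\log(N\theta_e)\}\in[0,D\log N].
$$

**Lemma B.4 (Diversity increment).** *There is a random variable $Y$ such that $\Phi(\theta')-\Phi(\theta)\le Y+4DP\log N$ and*

$$
\mathbb EY\le12NG-\frac1{8m},\qquad \operatorname{Var}Y\le\frac{CD^2}m .
$$

*Proof.* Let $g(r)=r-r^2/2+r^3/3$ and $Y=\sum_e(\ell_e+g(r_e))$. On $[-1,\infty)$, we have $g(r)\ge\log(1+r)$ and $g(r)\ge-2$.

If $P=0$, the active set is unchanged, and all its old and new probabilities are at least $1/N$. Then

$$
\Phi(\theta')-\Phi(\theta)=\sum_e\big(\ell_e+\log(1+r_e)\big)\le Y.
$$

If $P\ge1$, use $\Phi(\theta')-\Phi(\theta)\le D\log N$ and $Y\ge-3D\log N$.

For the mean, (6) with $y=1/(48n_e)$ gives $\ell_e\le12n_e\psi(\ell_e)+1/(16n_e)$. Lemma B.1 and (1) give

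$$
\mathbb Eg(r_e)\le-\frac{1-\vartheta_e}{2n_e}+\frac C{n_e\sqrt m}.
$$

At a context with $j\ge2$ supported tokens, $\sum_e\vartheta_e/n_e=j/n_c$, whereas $\sum_e1/n_e\ge j^2/n_c$. Thus $\sum_e(1-\vartheta_e)/n_e\ge\frac12\sum_e1/n_e$. For large $C_0$,

$$
\mathbb EY\le12NG+\Big(\frac1{16}-\frac14+\frac C{\sqrt m}\Big)\sum_e\frac1{n_e}\le12NG-\frac1{8m}.
$$

Finally, $\|g(r_e)\|_2\le C/\sqrt m$ by Lemma B.1. Summing these norms proves the variance bound. ∎

## Appendix C. Complete Reward Guarantee

We use the following inequality of Dubins and Savage (1965). If $d_0,d_1,\ldots$ are martingale differences with finite conditional variances $v_0,v_1,\ldots$, then for all $\alpha,z>0$,

$$
\Pr\Big(\exists k:\ \sum_{j<k}d_j\ge z+\alpha\sum_{j<k}v_j\Big)\le\frac1{1+\alpha z}. \tag{11}
$$

*Proof of Theorem 1.* Write $J_k=J(\theta_k)$. Let $\mathbb E_k$ and $\operatorname{Var}_k$ condition on the history before batch $k$.

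*Step 1: combine reward and diversity.* Define the potential

$$
V_k=J_k-\frac{\Phi(\theta_k)}{48N}.
$$

In a regular round, put $\xi_k=X-Y/(48N)$, with $X$ and $Y$ from Lemmas B.3 and B.4. In irregular rounds and for $k\ge K$, put $\xi_k=0$. In a regular round, the two lemmas give

$$
V_{k+1}-V_k\ge\xi_k-\frac{9D\lambda P\log N}N,\qquad
\mathbb E_k\xi_k\ge\frac\Gamma{1000}\ge\frac1{1000N^2}. \tag{12}
$$

They also give, in every round,

$$
\operatorname{Var}_k\xi_k\le\sigma\,\mathbb E_k\xi_k,\qquad \sigma=\frac{CD^6\log N}N. \tag{13}
$$

*Step 2: count the irregular rounds.* An irregular round has an active entry with $n_e<L$. If $\lambda\ge2L$, Markov's inequality shows that this entry is pruned with probability at least $1/2$. For every $\lambda$, it is pruned with probability at least

$$
\Pr(N_e=0)\ge(1-L/N)^N\ge e^{-2L},
$$

because $N\ge A\ge2L$. Each irregular round therefore prunes an entry with conditional probability at least $1/b$. At most $D$ entries are ever pruned, so the expected number of irregular rounds is at most $Db$.

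*Step 3: collect the exceptional losses.* Define

$$
B=\frac{D\log N}N+\frac{9D^2\lambda\log N}N
+\sum_{k\text{ irregular}}\Big[(J_k-J_{k+1})_++\frac{D\log N}N\Big].
$$

Sum the increments of $V_k$, using (12) in regular rounds and $0\le\Phi\le D\log N$ elsewhere. For every $k$,

$$
J_k-J_0\ge\sum_{j<k}\xi_j-B. \tag{14}
$$

Whether a round is irregular is determined before its batch is drawn. Lemma A.1 and Step 2 thus give $\mathbb EB\le CD^4\lambda b\log N/N$. Since $\lambda b\ge2L\ge D^2$, we can choose $C_1$ so that

$$
\max\{\sigma,\ \mathbb EB\}\le\frac{A\log N}{4N}\le\frac14. \tag{15}
$$

*Step 4: control the reward at all times.* Apply (11) with $d_j=\mathbb E_j\xi_j-\xi_j$, $\ \alpha=1/\sigma$, and $z=\eta/2$. By (13),

$$
\Pr\Big(\exists k:\ \sum_{j<k}\xi_j\le-\eta/2\Big)\le\frac{2\sigma}\eta .
$$

Markov's inequality gives $\Pr(B\ge\eta/2)\le2\mathbb EB/\eta$. The tables take finitely many values, so $\inf_kJ_k$ is attained. Equations (14) and (15) now prove the probability bound.

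*Step 5: bound the number of rounds.* By (14) and (15), $\mathbb E\sum_{j<k}\xi_j\le5/4$ for every $k$. By (12) and monotone convergence, the expected number of regular rounds is at most $1250N^2$. Adding the bound $Db\le N$ for irregular rounds gives $\mathbb EK\le2000N^2$. ∎

*Proof of Corollary 2.* Fix $x\in\mathcal X_+$. The tables used by $x$ depend only on accepted rollouts with that prompt. They evolve exactly as they would if the verifier rejected every other prompt. For this modified verifier, the initial reward is $\mathcal D(x)p_0(x)$. Apply Theorem 1 with $\eta$ equal to that value. Except with probability $A\log N/(N\mathcal D(x)p_0(x))$, the success probability on $x$ stays positive forever. The final policy is deterministic, so its success probability on $x$ is then one. A union bound over $\mathcal X_+$ completes the proof. ∎

## Appendix D. Examples Showing the Limits of the Guarantee

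*Proof of Proposition 3.*

**(a) Parity.** Use tokens in $\{-1,1\}$ and one context per position. Accept when $\prod_ia_i=1$, and start from the uniform policy. If $y_i$ is the mean of token $i$, then $J=(1+\prod_iy_i)/2$. The mean of token $i$ given acceptance is

$$
y_i+\frac{(1-y_i^2)\prod_{j\ne i}y_j}{1+\prod_jy_j}.
$$

Thus $y=0$ is a fixed point of the population update.

Let $\rho=N^{-1/T}$ and $k_*=\lfloor N\rho^2/(64T)\rfloor$. Run the updates without pruning. Stop when some $|y_i|$ exceeds $\rho$, or when a batch has fewer than $N/4$ accepted responses. Before stopping, and given the number accepted, each increment of $y_i$ has mean at most $2\rho^{T-1}$ in absolute value and variance at most $4/N$.

The accumulated means over $k_*$ rounds are at most $\rho/2$. By Kolmogorov's inequality, the martingale part reaches $\rho/2$ in absolute value with probability at most $16k_*/(N\rho^2)\le1/(4T)$. While all $|y_i|\le\rho$, too few acceptances or a count below $\lambda$ occur with probability $e^{-\Omega(N)}$ per round. A union bound shows that, with probability at least $1/2$, Algorithm 1 keeps all $|y_i|\le\rho$ for $k_*$ rounds. On that event $J\le(1+1/N)/2$.

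**(b) Contexts shared by prompts.** Take two equally likely prompts, two binary tokens, and one context per position. The first prompt accepts $00$ and $11$, and the second accepts only $11$. Start with probability $y=1/4$ for token $1$ at both positions.

Accepted responses have equal tokens, so both positions keep a common value of $y$. Its population update is $2y^2/(2y^2+(1-y)^2)$, which is at most $2/11$ on $[0,1/4]$. The acceptance probability on this interval is at least $9/32$. By Hoeffding's inequality, a round leaves the interval with probability $e^{-\Omega(N)}$. Since $\mathbb EK\le2000N^2$, the final policy outputs $00$ with probability tending to one. Its reward is $1/2$, whereas $11$ has reward one.

**(c) A table shared by positions.** Generate six independent bits with a common probability $y$, starting at $y=1/2$, and refit by pooling the counts over positions. Accept when the number of ones is $0$, $3$, or $6$. The population update is

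$$
F(y)=\frac{10y^3(1-y)^3+y^6}{20y^3(1-y)^3+y^6+(1-y)^6}.
$$

Here $F(1/2)=1/2$, $\ F'(1/2)=6/11$, and the reward at $1/2$ is $22/64$. Some closed interval around $1/2$ is therefore mapped into its interior and has reward below $1/2$ throughout. By Hoeffding's inequality, the sampled update leaves this interval with probability $e^{-\Omega(N)}$ per round. A union bound proves the claim, and $y=1$ has reward one. ∎
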